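# Relay Designs: Minimax-Rate Experiments for Inventory Systems with Beta or Gaussian Shared Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A/B tests of inventory policies are distorted by stock carried between periods and by competition for warehouse space. We show that both distortions can be removed when capacity is random with a known law. We consider $N$ items over $T$ periods. Stock and profit are bounded, items interact only through the price that clears capacity, and the experimenter may quote different prices to different items. Each item's dynamics are otherwise unrestricted, so lead times, nonstationary demand and learning from censored sales are allowed.

We propose the *relay design*, in which the members of a small pool take turns setting its price. Under Beta capacity, the pool's entire price path has exactly the law it would have in a full launch, and a difference in means is unbiased for the global treatment effect. Under truncated Gaussian capacity, the bias is exponentially small. For independent, identically distributed capacity from either family, with noise scale $h\le 1$, median in $[1/4,3/4]$ per item and $T\ge3$, the minimax mean squared error over all adaptive designs and all estimators is of order $\min\{1,T/(Nh^2)\}$. The relay design attains this rate once $N\ge 20T/h^2$ and gives finite-sample confidence intervals.

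Randomness in capacity is necessary. At a fixed horizon, uniformly consistent estimation over this class is possible if and only if the capacity law has a density. With fixed capacity, base-stock policies with a one-period lead time can defeat every feasible experiment at horizons of order $\log N$.

## 1 Introduction

A firm runs an experiment to predict what a launch would do. The relevant quantity is the global treatment effect (GTE), which compares a world where every unit uses the new policy with one where every unit uses the old policy. An experiment observes neither world in full, and this matters when units affect one another.

Chen, Bai, Zheng and Si (2025) study this problem for items that share a warehouse. They show that the usual weighted estimator can be biased under switchback experiments (SW), item-level randomization (IR) and pairwise randomization over items and periods (PR). They determine or bound the signs of these biases. Their analysis assumes uniform demand, exogenous forecasts, zero lead time, and that leftover stock never exceeds the next target.

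Their motivation is broader. Firms experiment because they cannot model censored demand, customer reactions to stockouts, or the long-run behavior of data-driven policies. This raises a question that bias formulas do not answer: *can any experiment recover the GTE without a model of how items evolve, and how accurately?*

The natural candidate is to give each arm a random sample of items and a proportional share of capacity. However, a sample clears at a slightly wrong price. That error changes the next period's inventories, which change the next price. We show that with a lead time, such errors can grow exponentially and no design can avoid them.

The situation changes when available capacity fluctuates, for example because staffing or other uses of the building vary. The price in a launch is then random too. We choose a sample whose sampling error has exactly the law of that randomness. Using fresh draws in each period leaves no discrepancy in law for the dynamics to amplify.

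Throughout, outcomes are bounded, items interact only through the capacity price, and the capacity law is known. The GTE averages over that law. We make three contributions.

1. **An exact design.** We introduce the relay design for capacity laws that are mixtures of Beta laws. For bounded mixtures, each pool replicates the law of a launch, and the difference in means is unbiased. Truncated Gaussian laws are covered up to an exponentially small error. We also give finite-sample confidence intervals. No mixing, stationarity or stability condition is used.

2. **The minimax rate.** Consider i.i.d. Beta or Gaussian capacity with noise scale $h\le1$ and median in $[1/4,3/4]$, and let $T\ge3$. The minimax mean squared error (MSE) is of order $\min\{1,T/(Nh^2)\}$. If $N\ge20T/h^2$ and average launch profit has variance at most $v$, it is of order $(1+vT/h^2)/N$. The relay design attains the latter rate without knowing $v$.

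3. **The boundary of what is possible.** At a fixed horizon, the minimax MSE tends to zero exactly when the capacity law has a density. For fixed capacity and base-stock policies with exogenous forecasts, MSE $O(T^3/N)$ is attainable with zero lead time. With a one-period lead time, the worst-case MSE of every feasible experiment is bounded below by a constant once $T\ge C\log N$.

Section 2 presents the model and Section 3 the design. Section 4 states the results, and Section 5 gives recommendations and limitations. All proofs are in the appendices.

### 1.1 Related Works

**Experiments with shared resources.** The closest design is the budget split of Liu, Mao and Kang (2020). Its unbiasedness rests on their Assumption 3, which says that a proportionally reduced market has the same expected outcomes as the full one. We construct a reduced system for which this property is a theorem. Wager and Xu (2021) and Munro, Kuang and Wager (2025) use unit-level price perturbations to estimate local equilibrium effects. Bright, Delarue and Lobel (2022) reduce bias with shadow prices, and Munro (2025) estimates the GTE efficiently in a static cutoff market. In our setting, each price also changes all later demand curves.

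**Temporal interference.** Analyses of switchbacks usually assume finite carryover (Bojinov, Simchi-Levi and Zhao, 2023) or geometric mixing (Hu and Wager, 2022). Learning policies, such as the inventory algorithm of Shi, Chen and Duenyas (2016), need satisfy neither. Meng, Chen and Gao (2026) address the related difficulty of comparing bandit algorithms. Kandiros, Harshaw and Sävje (2026) study minimax rates for network experiments.

**Exact simulation and noise.** Our one-period step uses the classical Beta law of uniform order statistics. Xu (2026) proves a related Dirichlet identity for random matching. Exact simulation through Bernstein polynomials comes from work on Bernoulli factories (Keane and O'Brien, 1994; Nacu and Peres, 2005). Using fresh data for each adaptive query is the baseline method in adaptive data analysis (Dwork et al., 2015). That noise in public prices limits any participant's influence is central to Hsu et al. (2014), and our contrast between fixed and noisy capacity follows the spirit of smoothed analysis (Spielman and Teng, 2004). Our contribution is the experiment, its optimal rate, and the accompanying impossibility results.

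## 2 Model Formulation

There are $N$ items and $T$ periods. In period $t$, item $n$ is assigned an arm $w_{n,t}\in\{0,1\}$ and quoted a price $\lambda_{n,t}\in[0,1]$ for space. The price is a normalized multiplier of the capacity constraint, internal to the firm. The item then occupies space $S_{n,t}$ and earns profit $R_{n,t}$.

### 2.1 System Dynamics

**Assumption 1 (Interaction through the price).** *$S_{n,t}$ and $R_{n,t}$ are Borel functions of item $n$'s own arms and prices in periods $1,\dots,t$, with values in $[0,1]$. The function $S_{n,t}$ is nonincreasing and right-continuous in the current price.*

A *system* is a collection of such functions. It is fixed and unknown, and it incorporates the demand realization. If demand is random and independent of capacity and of the design's randomization, we condition on it. Demand may therefore be arbitrarily dependent across items and periods.

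Capacity in period $t$ is $Nb_t$, where $(b_1,\dots,b_T)\in(0,1)^T$ has a known law $\nu$. In a *launch* of arm $w$, every item uses $w$ throughout and faces a common price. Given past prices $\lambda_{1:t-1}$, define

$$
\bar S_t(x)=\frac1N\sum_{n=1}^N S_{n,t}(w;\lambda_{1:t-1},x),
\qquad
\Lambda_t(u)=\inf\{x\in[0,1]:\bar S_t(x)\le u\},
\tag{1}
$$

with $\inf\emptyset=1$. The launch price is $\lambda_t=\Lambda_t(b_t)$. Price $0$ means that capacity is sufficient. In inventory applications, price $1$ stops all ordering, and stock already present is kept. We write $\lambda^w$ for the random price path of the launch.

### 2.2 Inventory Policies

The myopic policy of Chen et al. (2025), with bounded stock levels, has the base-stock form

$$
S_{n,t}=\max\{I_{n,t},\,q_{n,t}(w_{n,t},\lambda_{n,t})\},
\qquad
I_{n,t+1}=(S_{n,t}-D_{n,t})^+,\qquad I_{n,1}=0.
\tag{2}
$$

Here $D_{n,t}$ is demand, and the target $q_{n,t}\in[0,1]$ comes from a forecast and is nonincreasing in the price. Their target can jump when the multiplier equals an item's margin. Stretching each such multiplier value into an interval, on which ties are rationed linearly, makes it continuous.

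Assumption 1 also allows lead times, perishability, case packs, delayed purchases, loss of goodwill, and forecasts retrained on an item's own censored sales. An "item" may be a whole product category, with arbitrary substitution inside it.

### 2.3 Capacity Distribution

A *schedule* is a sequence $\Gamma=(k_t,s_t)_{t\le T}$ of integers with $1\le k_t\le s_t$. Its size is $|\Gamma|=\sum_t s_t$.

**Assumption 2 (Beta mixture).** *There is a random schedule $\Gamma$ of known law such that, given $\Gamma$, the $b_t$ are independent and $b_t\sim\mathrm{Beta}(k_t,s_t+1-k_t)$.*

We focus on two families, each with a noise scale $h\le1$ and a pool size $M$.

- **Beta capacity.** The $b_t$ are i.i.d. $\mathrm{Beta}(k,s+1-k)$, with integers $1\le k\le s$. Set $h=s^{-1/2}$ and $M=sT$.
- **Gaussian capacity.** Given $\mu\in[0,1]^T$, the $b_t$ are independent $\mathcal N(\mu_t,h^2)$ variables conditioned to lie in $(0,1)$. The path $\mu$ may be random, with any known law. Set $M=\lceil4T/h^2\rceil$.

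**Lemma 1 (Scope of Assumption 2).**

*(a) Gaussian capacity satisfies Assumption 2. For every $K\ge1$, the total size of $2K$ independent schedules exceeds $2KM$ with probability at most $e^{-0.16KM}$.*

*(b) Every law with a density on $(0,1)^T$ is a total-variation limit of laws satisfying Assumption 2 with bounded $|\Gamma|$.*

## 3 Treatment Effect Estimator and Experimental Designs

**Global treatment effect.** Let $V_w(\lambda)=\frac1{NT}\sum_{n,t}R_{n,t}(w;\lambda_{1:t})$ be the average profit of arm $w$ along a common price path $\lambda$. Then

$$
\mathrm{GTE}=\mathbb E\,V_1(\lambda^1)-\mathbb E\,V_0(\lambda^0).
$$

The *launch variance* is $\max_w\operatorname{Var}V_w(\lambda^w)$. It measures how much capacity fluctuations move average profit, and it is at most $1/4$.

**Experimental design.** In each period, a design chooses every item's arm. It then sees each item's current space curve under the chosen arm, quotes each item a price, and observes profits. Its choices may depend on all earlier observations, on realized capacities, and on private randomness. SW, IR and PR quote one common price per period. A two-arm capacity split quotes two.

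Let $\mathcal R_N(v)$ be the infimum, over all designs and estimators, of the worst-case MSE over systems that satisfy Assumption 1 and have launch variance at most $v$. Thus $\mathcal R_N:=\mathcal R_N(1/4)$ is the minimax risk over all such systems.

**Relay design.** Choose an item budget $N_0$ and a pool size $M$ with $4M\le N_0\le N$. Let $K=\lfloor N_0/(4M)\rfloor$. The design runs $K$ pools for each arm.

1. *Form the pools.* Draw an independent schedule $\Gamma$ for each pool. If the total size exceeds $2KM$, stop and report $0$. Let $\varepsilon$ be the probability of this event. Otherwise, order all items uniformly at random and deal each pool a separate list of $|\Gamma|+M$ items.

2. *Fill the slots.* A pool has $s_t$ bidding slots for each period $t$, and $M$ measurement slots. Give each slot an independent uniform label from $\{1,\dots,N\}$. Slots carrying the $i$th distinct label to appear are filled by the $i$th item on the pool's list.

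3. *Set prices.* Every item in a pool uses the pool's arm $w$ and the pool's price in all periods. In period $t$, each of that period's bidding slots draws a fresh $U\sim\mathrm{Unif}(0,1)$. If item $n$ fills the slot, its bid is
$$
\inf\{x\in[0,1]:S_{n,t}(w;\lambda_{1:t-1},x)\le U\},
$$
again with $\inf\emptyset=1$. The pool's price $\lambda_t$ is the $k_t$th largest of the $s_t$ bids.

4. *Measure.* For pool $j$ of arm $w$, let $Y_{w,j}$ be the average of $T^{-1}\sum_tR_{n,t}$ over its measurement slots.

Step 2 makes each pool a sample with replacement from the whole population, while keeping different pools disjoint.

**Estimator.** With $Z_j=Y_{1,j}-Y_{0,j}$, define

$$
\widehat{\mathrm{GTE}}=\frac1K\sum_{j=1}^K Z_j,
\qquad
\hat\sigma^2=\frac1K\sum_{j=1}^K\big(Z_j-\widehat{\mathrm{GTE}}\big)^2.
$$

For Beta capacity, $\varepsilon=0$. For Gaussian capacity, Lemma 1 and $K\ge N_0/(8M)$ give $\varepsilon\le e^{-N_0/50}$.

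**Physical feasibility.** The pools never occupy more than $N_0$ units. Take $N_0\le\rho N$ and reserve that space, so that the other items order against what remains. This is possible whenever $b_t\ge\rho$ for all $t$. For Gaussian capacity with all $\mu_t\ge2\rho$, the exception has probability at most $2Te^{-\rho^2/(2h^2)}$. The pools do not use the realized capacities, so the exception is independent of their results. Using a fixed fraction of the items changes only the constants in our rates.

## 4 Error Analysis under Different Capacity Regimes

We consider two scenarios.

- **Scenario 1.** Capacity is a Beta mixture. We establish exactness and the optimal rate.
- **Scenario 2.** Capacity has a general law or is fixed. We identify when estimation is possible.

Table 1 summarizes the results. Appendices A and B contain the respective proofs. The letters $c$ and $C$ denote positive absolute constants.

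| Capacity | Item dynamics | Best worst-case MSE |
|---|---|---|
| Beta or Gaussian, as in Corollary 1 | Any under Assumption 1 | Order $\min\{1,T/(Nh^2)\}$ |
| Law with a density, $T$ fixed | Any under Assumption 1 | Tends to $0$ |
| Law without a density, $T$ fixed | Any under Assumption 1 | Bounded away from $0$ |
| Fixed | Base-stock, zero lead time | $O(T^3/N_0)$ |
| Fixed at $N/4$ | Base-stock, lead time one | At least $c$ for feasible experiments if $T\ge C\log N$ |

*Table 1: Summary of the results.*

### 4.1 Beta and Gaussian Capacity

Our first result says that a pool is an exact statistical replica of a launch.

**Theorem 1 (Exact replication).** *Under Assumptions 1 and 2, suppose $|\Gamma|\le M$ almost surely. Then the price path of every pool of arm $w$ has the same law as $\lambda^w$, and*

$$
\mathbb E\,\widehat{\mathrm{GTE}}=\mathrm{GTE}.
$$

*Without the bound on $|\Gamma|$, the absolute bias is at most $\varepsilon$.*

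A bid from a random item has the same law as the launch price at a uniformly random capacity. Taking an order statistic turns the uniform law into a Beta law. The draws that bid in period $t$ have experienced all earlier pool prices, yet were selected independently of them. They are therefore a fair sample of the population along that path, however strongly the past affects the present.

For example, $\mathrm{Beta}(50,50)$ capacity has a standard deviation of about 10% of its mean. A seven-day launch is then replicated with 693 bidding slots, whatever the size of the warehouse.

Because pools are small, many can run at once, and their dispersion measures the error.

**Theorem 2 (Risk and confidence interval).** *Under Assumptions 1 and 2, if the launch variance is at most $v$, then*

$$
\mathbb E\big(\widehat{\mathrm{GTE}}-\mathrm{GTE}\big)^2\le\frac{8+32Mv}{N_0}+\varepsilon .
$$

*For $\alpha\in(0,1)$, let $\ell=2\ln\big(2\log_2(2K)/\alpha\big)$. With probability at least $1-\alpha-\varepsilon$, the design does not stop in Step 1 and*

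$$
\big|\widehat{\mathrm{GTE}}-\mathrm{GTE}\big|\le6\hat\sigma\sqrt{\ell/K}+8\ell/K .
$$

Neither the design nor the interval uses $v$. If $v=O(h^2/T)$, as one would expect when capacity shocks have short-lived effects, the MSE is $O(1/N_0)$. If the system amplifies shocks, the pools disagree and the interval widens.

The next theorem shows that no other experiment has a better rate. It applies even to designs that ignore the capacity constraint.

**Theorem 3 (Lower bound).** *Let $T\ge3$. Suppose the $b_t$ are i.i.d. with a log-concave density whose supremum is $F$ and whose median lies in $[1/4,3/4]$. For every $N$ and every $v\in[0,1/4]$,*

$$
\mathcal R_N(v)\ge c\Big(\frac1N+v\min\Big\{1,\frac{F^2T}{N}\Big\}\Big).
$$

**Corollary 1 (Minimax rate).** *Let $T\ge3$, and let capacity be i.i.d. Beta or i.i.d. Gaussian with a fixed center, with noise scale $h\le1$ and median in $[1/4,3/4]$. Up to absolute constants,*

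$$
\mathcal R_N\asymp\min\Big\{1,\frac{T}{Nh^2}\Big\}.
$$

*If $N\ge20T/h^2$, then for every $v\in[0,1/4]$,*

$$
\mathcal R_N(v)\asymp\frac{1+vT/h^2}{N},
$$

*and one relay design attains this rate for all $v$ simultaneously.*

The worst-case risk increases with $T$ because a longer launch has more time to react to small features of the population. Narrower classes, such as systems without carryover, may admit faster rates.

The relay design uses many prices, each supported by many items. Both features are needed.

**Proposition 1 (Number and size of pools).**

*(a) Suppose $b_1$ has a continuous distribution. A design that quotes at most $P$ distinct prices in period 1 has worst-case MSE at least $v/(4P)$ over systems with launch variance at most $v\le1/4$, whatever the estimator.*

*(b) Suppose capacity is Beta and $sT\le N$. No procedure that always consults fewer than $sT$ items can generate a path with the law of $\lambda^w$ for every system.*

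By part (a), SW, IR, PR and the two-arm capacity split cannot be made uniformly consistent over our class by changing the estimator. Attaining MSE of order $T/(Nh^2)$ requires order $Nh^2/T$ distinct prices. By part (b), the relay's $sT$ bidding slots are exactly the minimum for replication.

### 4.2 General and Fixed Capacity

The particular form of the capacity law determines the rate. Whether consistent estimation is possible depends only on the existence of a density.

**Theorem 4 (When the GTE can be estimated).** *Fix $T$ and a known law $\nu$ on $(0,1)^T$. If $\nu$ has a density, then $\mathcal R_N\to0$ as $N\to\infty$. If its singular part has mass $\eta>0$, then $\mathcal R_N\ge\eta^2/(8T^2)$ for every $N$.*

The negative half of Theorem 4 uses the full generality of Assumption 1. We next ask what happens for ordinary base-stock policies when $b_t\equiv b$.

With zero lead time, the total profit in Chen et al. (2025) telescopes into a sum of terms that are Lipschitz in $S_{n,t}$. After rescaling, we may take these terms as the $R_{n,t}$. The relay design then works with artificial capacity noise.

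**Proposition 2 (Zero lead time).** *Let $b_t\equiv b$. Let the system follow (2), with targets that are fixed in advance, continuous and nonincreasing in the price. Suppose each $R_{n,t}\in[0,1]$ is a $1$-Lipschitz function of $S_{n,t}$. For $N_0\ge4T$, run the relay design for Beta capacity with $s=\lfloor N_0/(4T)\rfloor$ and $k=\lceil bs\rceil$. For every demand array, its MSE for the fixed-capacity GTE is at most $96T^3/N_0$.*

This covers the model of Chen et al. with bounded stock, without their distributional or no-overshoot assumptions. We do not claim that the power of $T$ is optimal.

Now let an order arrive one period later and reserve its space when placed. The dynamics and the rescaled profit, with unit margin and unit holding cost, are

$$
\begin{aligned}
&S_{n,t}=\max\{I_{n,t},q_{n,t}\},\qquad
I_{n,t+1}=S_{n,t}-\min\{I_{n,t},D_{n,t}\},\qquad I_{n,1}=0,\\
&R_{n,t}=\tfrac12\big(1+\min\{I_{n,t},D_{n,t}\}-(I_{n,t}-D_{n,t})^+\big).
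\end{aligned}
\tag{3}
$$

**Theorem 5 (One-period lead time).** *Let $N$ be a multiple of $4$, let $b_t\equiv1/4$, and let $T\ge C\log N$. There are known targets $q_{n,t}(w,\lambda)=z_{n,t}(w)(1-\lambda)$ with the following property. For every experiment on (3) that observes sales and places arbitrary orders within the capacity, and every estimator, some demand array gives MSE at least $c$.*

These targets are the newsvendor responses to uniform forecasts with lower endpoint zero, where $z=0$ is a forecast of no demand. A lead time lets the capacity constraint amplify one censored sale until it changes the whole warehouse. Yet (3) satisfies Assumption 1, so Theorem 2 applies to it as soon as capacity is Beta or Gaussian.

## 5 Conclusion

When items interact only through a capacity price, a known Beta or Gaussian capacity law makes the GTE estimable without a model of demand or carryover. The relay design does so at the minimax rate under the conditions of Corollary 1. The results suggest three recommendations.

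- **Use several internal prices.** Changing assignments under one common price cannot be uniformly consistent over the systems considered here.
- **Size pools by capacity variability.** Order $T/h^2$ items replicate a launch. Further items can supply more replicas and a measure of uncertainty.
- **Take care with fixed capacity and lead times.** In that case, a guarantee over long horizons needs further assumptions.

The design requires a known capacity law and a large assortment. A total-variation error $\delta$ in that law changes the GTE by at most $2\delta$. Substitution across categories and forecasters retrained across categories are outside Assumption 1. We have not determined the optimal rate for rough densities, and we report no numerical experiments.

## A Proofs for Section 2 and Section 4.1

### A.1 Proof of Lemma 1

**(a)** Condition on $\mu$, fix a period, and drop its index. Put $a=1/(2h^2)$ and first suppose $\mu\ge1/2$. Given $b$, draw independent variables

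$$
P\sim\mathrm{Poisson}\big(ab(1-b)\big),\qquad Q\sim\mathrm{Poisson}\big(a(2\mu-1)b\big).
$$

We have $(b-\mu)^2+b(1-b)+(2\mu-1)b=\mu^2$, so the exponential factors in the joint density of $(b,P,Q)$ multiply to a constant. The conditional density of $b$ given $(P,Q)$ is therefore proportional to $b^{P+Q}(1-b)^P$. This is the required Beta law, with $k=P+Q+1$ and $s=2P+Q+1$.

If $\mu<1/2$, apply the same construction to $1-b$ and $1-\mu$, which gives $k=P+1$ and the same formula for $s$. Do this independently across periods. Given the schedule and $\mu$, the law of capacity depends only on the schedule, so Assumption 2 holds.

Let $X$ be the sum of $P+Q$ over all periods of $2K$ independent schedules. Given all capacities and centers, $X$ is Poisson with mean at most $2KT\cdot5a/4$. Hence $\mathbb E\,2^X\le\exp(1.25KT/h^2)$.

The total size is at most $2KT+2X$. If it exceeds $2KM\ge8KT/h^2$, then $X>3KT/h^2$. By Markov's inequality, this has probability at most

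$$
\exp\big((1.25-3\ln2)KT/h^2\big)\le\exp(-0.8KT/h^2)\le e^{-0.16KM},
$$

where we used $M\le5T/h^2$.

**(b)** Approximate the density in $L^1$ by a nonnegative continuous function on $[0,1]^T$. Approximate that function uniformly by its tensor Bernstein polynomial of degree $s-1$ in each coordinate, and normalize. The result is a finite mixture of products of $\mathrm{Beta}(k_t,s+1-k_t)$ densities. ∎

### A.2 Proof of Theorem 1

It is convenient to define an *ideal experiment*. It coincides with the relay design unless Step 1 stops. In that case, it runs each pool in a separate imaginary copy of the system, using an independent ordering of all $N$ items as its list.

*Step 1: The slots are i.i.d.* Fix a pool and condition on all schedules. Its list is a uniform ordered sample of distinct items. Given the pattern of equalities in an i.i.d. uniform sequence, its distinct values also form a uniform ordered sample. Step 2 of the design combines these two ingredients independently. The pool's slots are therefore filled by i.i.d. uniform draws from all $N$ items.

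*Step 2: The law of one bid.* Condition further on the pool's prices $\lambda_{1:t-1}$. They depend only on the slots and uniforms of earlier periods, so the period-$t$ bids are conditionally i.i.d. By monotonicity and right-continuity, for $x<1$ a bid is at most $x$ exactly when $S_{n,t}(w;\lambda_{1:t-1},x)\le U$. Averaging over $n$ and $U$ gives

$$
\mathbb P(\text{bid}\le x\mid\Gamma,\lambda_{1:t-1})=1-\bar S_t(x).
$$

By (1), this is also the distribution function of $\Lambda_t(U)$.

*Step 3: The law of the path.* The bids thus have the joint law of $\Lambda_t(U_1),\dots,\Lambda_t(U_{s_t})$ for independent uniforms. Since $\Lambda_t$ is nonincreasing, their $k_t$th largest value is $\Lambda_t(U_{(k_t)})$. Here $U_{(k_t)}$ is the $k_t$th smallest uniform, which has law $\mathrm{Beta}(k_t,s_t+1-k_t)$.

Given $\Gamma$ and past prices, the launch price $\Lambda_t(b_t)$ has the same law. By induction on $t$, the two paths have the same law given $\Gamma$, and hence unconditionally.

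*Step 4: Measurement.* The measurement slots are i.i.d. uniform and independent of the pool's path $\lambda$. Thus

$$
\mathbb E[Y_{w,j}\mid\lambda]=V_w(\lambda),
\qquad
\operatorname{Var}(Y_{w,j}\mid\lambda)\le\frac1{4M}.
\tag{4}
$$

The ideal estimator is therefore unbiased. It lies in $[-1,1]$, and the actual estimator replaces it by $0$ with probability $\varepsilon$. If $|\Gamma|\le M$, then $\varepsilon=0$. ∎

### A.3 Proof of Theorem 2

Pools are dependent because their lists are disjoint. We control this with a known inequality for permutations (Carlen, Lieb and Loss, 2006; Barthe et al., 2011), and include its semigroup proof.

**Lemma 2.** *Let $\sigma$ be a uniform ordering of the items. Let $g_1,\dots,g_m$ be positive functions of the entries of $\sigma$ in pairwise disjoint sets of positions. Then*

$$
\mathbb E\prod_i g_i^{1/2}\le\prod_i(\mathbb E g_i)^{1/2}.
$$

*Proof.* Let $\mathcal Lf(\sigma)=\sum_\pi\big(f(\pi\sigma)-f(\sigma)\big)$, where $\pi$ ranges over swaps of two items. Put $g_i^u=e^{u\mathcal L}g_i$. This function is positive, depends on the same positions as $g_i$, and tends to $\mathbb Eg_i$ as $u\to\infty$.

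Let $G_u=\prod_i(g_i^u)^{1/2}$ and $r_i=g_i^u(\pi\sigma)/g_i^u(\sigma)$. A swap changes two positions, so at most two of the $r_i$ differ from $1$. The arithmetic–geometric mean inequality gives $\frac12\sum_i(r_i-1)\ge\prod_ir_i^{1/2}-1$. Hence

$$
\frac{d}{du}\mathbb EG_u
=\sum_\pi\mathbb E\Big[G_u(\sigma)\,\tfrac12\sum_i(r_i-1)\Big]
\ge\sum_\pi\mathbb E\big[G_u(\pi\sigma)-G_u(\sigma)\big]=0 .
$$

Compare $u=0$ with $u\to\infty$. ∎

Work in the ideal experiment. Let $\xi_i$ collect the schedule, labels and uniforms of pool $i$. The $\xi_i$ are independent. Given all of them, Lemma 2 applies to functions of disjoint groups of pools. On the stopping event, its conclusion follows instead from independence and Jensen's inequality. In both cases, the conditional law of pool $i$'s outcome $Y_i$ is the same and depends only on $\xi_i$.

*Risk.* Let $X_i=\pm(Y_i-\mathbb EY_i)$, with the plus sign for treatment pools. For real $\zeta$, Lemma 2, independence of the $\xi_i$ and Jensen's inequality give

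$$
\mathbb E\,e^{\zeta\sum_iX_i/2}
\le\mathbb E\prod_i\mathbb E\big[e^{\zeta X_i}\mid\xi_i\big]^{1/2}
\le\prod_i\big(\mathbb E\,e^{\zeta X_i}\big)^{1/2}.
$$

Comparing second-order terms at $\zeta=0$ yields $\operatorname{Var}(\sum_iX_i)\le2\sum_i\operatorname{Var}X_i$. By (4) and the equality of path laws, $\operatorname{Var}X_i\le v+1/(4M)$. There are $2K$ pools and $K\ge N_0/(8M)$, so the ideal estimator has variance at most

$$
\frac{4v+1/M}{K}\le\frac{8+32Mv}{N_0}.
$$

Reporting $0$ on the stopping event adds at most $\varepsilon$ to the MSE.

*Confidence interval.* For $|\zeta|\le1/4$, let $g_j=1+\zeta(Z_j-\mathrm{GTE})\in[1/2,3/2]$. By linearity, its conditional mean given all the $\xi_i$ depends only on the two pools in pair $j$. Its unconditional mean is $1$. The preceding argument, applied to pairs, gives $\mathbb E\prod_jg_j^{1/2}\le1$.

Consider the grid $\zeta=\pm2^{-i}$ for $2\le i\le2+\lfloor\log_2K\rfloor$. It has at most $2\log_2(2K)$ points. By Markov's inequality and a union bound, with probability at least $1-\alpha$ we have $\sum_j\ln g_j\le\ell$ at every grid point.

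Write $e=\widehat{\mathrm{GTE}}-\mathrm{GTE}$. Since $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$, on this event

$$
\zeta e-\zeta^2(\hat\sigma^2+e^2)\le\ell/K .
$$

Choose the sign of $\zeta$ to match that of $e$. As $|\zeta e|\le1/2$, we obtain

$$
|e|\le2|\zeta|\hat\sigma^2+\frac{2\ell}{K|\zeta|}.
$$

Let $\zeta^*=\sqrt{\ell/K}/\hat\sigma$, with $\zeta^*=\infty$ if $\hat\sigma=0$. Since $\ell\ge1$ and $\hat\sigma\le1$, we have $\zeta^*\ge K^{-1/2}$. If $\zeta^*\ge1/4$, then $|\zeta|=1/4$ gives $|e|\le2\hat\sigma\sqrt{\ell/K}+8\ell/K$. Otherwise, some grid point has $|\zeta|\in(\zeta^*/2,\zeta^*]$, which gives $|e|\le6\hat\sigma\sqrt{\ell/K}$. Passing to the actual experiment costs probability at most $\varepsilon$. ∎

### A.4 Proofs of Theorem 3 and Corollary 1

We first record two facts. If a log-concave density $f$ has supremum $F$, distribution function $G$ and median $b^\circ$, then

$$
G(b^\circ+y)\ge\tfrac12+\min\{\tfrac14,\tfrac14Fy\},\qquad y\ge0.
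\tag{5}
$$

Indeed, $u\mapsto f(G^{-1}(u))$ is concave on $(0,1)$, because its almost-everywhere derivative $(\ln f)'(G^{-1}(u))$ is nonincreasing. Being nonnegative, it is at least $F/4$ on $[1/4,3/4]$, which gives (5).

Second, $\mathrm{Beta}(k,s+1-k)$ is log-concave and has variance at most $1/(4s)$. By Chebyshev's inequality, an interval of length $2/\sqrt s$ carries at least $3/4$ of its mass. Its density therefore has supremum at least $3\sqrt s/8$.

*Step 1: Hidden types.* Draw $\theta_n(0),\theta_n(1)$, for $n\le N$, independently and uniformly from $[-1,1]$. In the systems below, item $n$ depends on the types only through $\theta_n(w_{n,1})$. One may think of a forecast calibrated to first-day sales under the first-day arm. Write $\bar\theta(w)=N^{-1}\sum_n\theta_n(w)$.

The first-period arms are chosen before any type is observed. For some arm $w^*$, at least $J=\lceil N/2\rceil$ items start in the other arm. Select $J$ of these by a fixed rule, and reveal every type except their $\theta_n(w^*)$. Given the revealed types, the capacities and the design's randomness, the data are determined and the $J$ hidden types remain i.i.d. uniform. The Bayes risk, and hence the worst-case risk, is at least the expected conditional variance of the GTE.

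*Step 2: The term $1/N$.* Take $S_{n,t}=0$ and $R_{n,t}=(1+\theta_n(w_{n,1}))/2$. The launch variance is zero. The conditional variance of the GTE is $J/(12N^2)\ge1/(24N)$.

*Step 3: A policy that reacts to congestion.* Let $L$ be the largest odd integer at most $(T-1)/2$. Then $L\ge T/6$ and $\kappa:=(T-L-1)/T\ge1/3$. In periods $2,\dots,L+1$, set

$$
S_{n,t}=\big(b^\circ+\theta_n(w_{n,1})/4\big)(1-\lambda_{n,t})\in[0,1].
$$

In all other periods, set $S_{n,t}=0$. Profit is zero through period $L+1$. In each later period, it is $2\sqrt v$ if a majority of the item's prices in periods $2,\dots,L+1$ were positive, and zero otherwise. Average profit takes only the values $0$ and $2\kappa\sqrt v$ in a launch, so the launch variance is at most $v$.

In a launch of arm $w$, these $L$ prices are independent. Each is positive with probability $G(b^\circ+\bar\theta(w)/4)$. Let $H(p)=\mathbb P(\mathrm{Bin}(L,p)>L/2)$ and $\psi(y)=H(G(b^\circ+y/4))$. Then

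$$
\mathrm{GTE}=2\kappa\sqrt v\,\big(\psi(\bar\theta(1))-\psi(\bar\theta(0))\big).
$$

The function $\psi$ is nondecreasing, with $\psi(0)=1/2$. Also, $H$ is the distribution function of $\mathrm{Beta}(\frac{L+1}2,\frac{L+1}2)$. Applying (5) to $G$ and then to $H$ gives

$$
\psi\Big(\frac1{8\sqrt N}\Big)-\frac12
\ge\min\Big\{\frac14,\ \frac{3\sqrt L}{32}\min\Big\{\frac14,\frac{F}{128\sqrt N}\Big\}\Big\}
\ge c\min\Big\{1,F\sqrt{T/N}\Big\}.
\tag{6}
$$

*Step 4: The conditional variance.* Write $N\bar\theta(w^*)=A+X$, where $X$ is the sum of the hidden types. Let $X'$ be an independent copy of $X$. Then

$$
\mathbb E\operatorname{Var}\big(\psi(\bar\theta(w^*))\mid A\big)
=\tfrac12\,\mathbb E\Big[\psi\Big(\frac{A+X}N\Big)-\psi\Big(\frac{A+X'}N\Big)\Big]^2 .
$$

Consider the event that $|A|\le\sqrt N/8$, $X\ge\sqrt N/4$ and $X'\le-\sqrt N/4$. Its probability is positive for every $N$ and has a positive limit by the central limit theorem. It is therefore bounded below by an absolute constant.

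On this event, the difference in brackets is at least the left side of (6). The Bayes risk is thus at least $cv\min\{1,F^2T/N\}$. Together with Step 2, this proves Theorem 3.

For Corollary 1, both families are log-concave. We have $F\ge3/(8h)$ for Beta capacity and $F\ge1/(\sqrt{2\pi}\,h)$ for Gaussian capacity, which gives the lower bounds. In both families, $M\le5T/h^2$. If $N\ge20T/h^2$, apply Theorem 2 with $N_0=N$ and $\varepsilon\le e^{-N/50}\le50/N$. Otherwise, the estimator $0$ has MSE at most $1\le20\min\{1,T/(Nh^2)\}$. ∎

### A.5 Proof of Proposition 1

**(a)** Let $S_{n,1}=1-\lambda_{n,1}$ and let later space be zero. The first launch price is $1-b_1$. Partition $[0,1]$ into $2P$ intervals of equal probability under its law, and attach an independent fair bit to each interval.

Let $R_{n,t}$ equal $2\sqrt v\,w_{n,1}$ times the bit of the interval containing $\lambda_{n,1}$. The launch variance is at most $v$, and the GTE is $\sqrt v/P$ times the sum of the bits. First-period prices are chosen before any bit is seen, so at least $P$ bits remain unobserved and independent of the data. The conditional variance of the GTE is at least $(v/P^2)(P/4)=v/(4P)$.

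**(b)** We use the degree argument of Nisan and Szegedy (1994). For $\theta\in\{0,1\}^N$, let $S_{n,t}=\theta_n(1-\lambda_{n,t})$ and $R_{n,t}=0$. All launch prices are positive with probability $G(\bar\theta)^T$, where the Beta distribution function $G$ is a polynomial of degree exactly $s$ on $[0,1]$.

Since $sT\le N$, the multilinear expansion of $G(\bar\theta)^T$ has a nonzero coefficient on $\theta_1\cdots\theta_{sT}$. A procedure that consults fewer than $sT$ items is a mixture of decision trees of depth less than $sT$. The probability of any output event is then a multilinear polynomial of degree less than $sT$. This contradicts the uniqueness of multilinear expansions. ∎

## B Proofs for Section 4.2

We use the following two-point bound twice. Suppose two systems have GTEs that differ by $\Delta$, and give identical data on an event of probability at least $p$. Since $(x-a)^2+(x-b)^2\ge(a-b)^2/2$, every estimator has

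$$
\mathrm{MSE}\ge p\Delta^2/4
\tag{7}
$$

on at least one of them.

### B.1 Proof of Theorem 4

Suppose $\nu$ has a density, and fix $\delta>0$. By Lemma 1(b), some Beta mixture $\nu'$ with bounded $|\Gamma|$ is within total variation $\delta$ of $\nu$. For every system, the GTEs under the two laws differ by at most $2\delta$. The relay design for $\nu'$ is unbiased for the GTE under $\nu'$ and has variance $O(1/N)$ uniformly over systems. Hence $\limsup_N\mathcal R_N\le4\delta^2$, and $\delta$ is arbitrary.

Now let $A\subset(0,1)^T$ be a Borel set of Lebesgue measure zero with $\nu(A)=\eta$. In the first system, let $S_{n,t}=1-\lambda_{n,t}$ and

$$
R_{n,T}=\mathbf 1\{(1-\lambda_{n,1},\dots,1-\lambda_{n,T})\in A\},
$$

with zero profit earlier. In either launch, $1-\lambda_t=b_t$, so both arms have value $\eta/T$.

Given a design, choose an arm $w$ with $\mathbb P(w_{1,1}\ne w)\ge1/2$. The second system differs only in that, when $w_{1,1}=w$, item 1's space in period $t$ is multiplied by $1-\delta_t$. Here $(\delta_t)\in(0,1)^T$. In a launch of $w$,

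$$
1-\lambda_t=\min\Big\{1,\frac{b_t}{1-\delta_t/N}\Big\}.
$$

If $(\delta_t)$ is uniform, then for each fixed $b$ the vector $\big(b_t/(1-\delta_t/N)\big)_t$ has a density. It therefore lies in $A$ with probability zero. A vector with a coordinate equal to $1$ is also outside $A$. By Fubini's theorem, some fixed $(\delta_t)$ makes the value of arm $w$ zero, while the other arm is unchanged.

The two GTEs differ by $\eta/T$, and the data agree when $w_{1,1}\ne w$. Apply (7) with $p=1/2$. ∎

### B.2 Proof of Proposition 2

We first show that (2) does not amplify errors, by an argument in the style of Crandall and Tartar (1980). For $x,y\in\mathbb R^N$, let

$$
p(x)=\frac1N\sum_nx_n^+,\qquad d(x,y)=\max\{p(x-y),p(y-x)\}.
$$

Compare two launches of the same arm with capacity paths $b$ and $b'$. Fix a period, and assume without loss of generality that $\lambda_t\ge\lambda_t'$. Targets are nonincreasing, so

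$$
(S_{n,t}-S'_{n,t})^+\le(I_{n,t}-I'_{n,t})^+ .
$$

If the prices are equal, the same inequality holds with the launches exchanged. If $\lambda_t>\lambda_t'$, then $\lambda_t>0$ and $\lambda_t'<1$. By (1) and continuity, $S_t$ has average at least $b_t$ and $S_t'$ has average at most $b_t'$. Therefore

$$
p(S_t'-S_t)\le p(S_t-S_t')+b_t'-b_t .
$$

In both cases, $d(S_t,S_t')\le d(I_t,I_t')+|b_t-b_t'|$. The map $x\mapsto(x-D)^+$ is nondecreasing and $1$-Lipschitz, so $d(I_{t+1},I_{t+1}')\le d(S_t,S_t')$. By induction, $d(S_t,S_t')\le\sum_{u\le t}|b_u-b_u'|$. The average profits of the two launches thus differ by at most $2\sum_t|b_t-b_t'|$.

Take $b_t'\equiv b$ and $b_t\sim\mathrm{Beta}(k,s+1-k)$. Then

$$
\mathbb E(b_t-b)^2\le\frac1{4s}+\frac1{(s+1)^2}\le\frac1{2s}.
$$

By Theorem 1 and (4), each $Y_{w,j}$ has mean squared distance at most $2T^2/s+1/(4M)\le3T^2/s$ from the fixed-capacity value of arm $w$. By the triangle inequality in $L^2$, the estimator has MSE at most $12T^2/s$. Finally, $s\ge N_0/(8T)$. ∎

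### B.3 Proof of Theorem 5

Write $N=4g$, so that capacity is $g$. Divide the items into groups $A_0,E_0,A_1,E_1$ of size $g$. Arm $w$ stocks only $A_w$ and $E_w$. Demand specified for "$A$" applies to both $A_0$ and $A_1$, and likewise for "$E$". All unspecified targets and demands are zero.

*Step 1: Initialization.* In period 1, let $z=1$ on $A_w$. In period 2, let demand be $3/4$ on $A$. In period 3, let $z=1/4$ on $E_w$. Every item in $A_w\cup E_w$ then starts period 4 with stock $1/4$.

The *alternative* demand array differs in one entry: one item of $A_w$, chosen in Step 4, has period-2 demand $4/5$. It starts period 4 with stock $1/5$. The launch of arm $1-w$ is unaffected.

*Step 2: A three-period round.* In each round, one of $A_w,E_w$ is active. The other is idle, with no orders and no demand. Let $y$ be the idle group's mean stock, and suppose all stocks in both groups lie in $[1/8,1/4]$. An active item that starts with stock $I$ evolves as follows.

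| Period of round | $z$ | Demand | Price | Space $S$ | Next stock |
|---|---|---|---|---|---|
| 1 | $1$ | $1$ | $y$ | $1-y$ | $1-y-I$ |
| 2 | $0$ | $1/4$ | $0$ | $1-y-I$ | $3/4-y-I$ |
| 3 | $1/2$ | $1$ | $0$ | $1/2$ | $I+y-1/4$ |

Capacity binds in the first period. In the third, $3/4-y-I\le1/2$ and total space is $g(1/2+y)<g$. Call $1/4-I$ an item's *deficit*. A round adds the idle group's mean deficit to the deficit of every active item.

*Step 3: Exponential growth.* Let the groups alternate, with $E_w$ active first. Under the original array, all deficits remain zero. Under the alternative, let $\Delta$ be the sum of the two mean deficits. Initially $\Delta=1/(20g)$.

At the start of each round, the idle group has the weakly larger mean deficit. Each round therefore multiplies $\Delta$ by a factor in $[3/2,2]$. End the rounds as soon as $\Delta\ge1/40$. The number of rounds does not depend on which item was altered, so it can be built into the targets and demands.

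Throughout, $\Delta\le1/20$ and every deficit lies in $[0,\Delta+1/20]\subset[0,1/8]$. This justifies the hypothesis of Step 2. The rounds end by period $T_0\le6+3\log_{3/2}g$.

After the rounds there are no orders and no demand. The alternative launch holds $g\Delta$ fewer units, so its average profit per period is higher by $\Delta/8\ge1/320$. Each earlier period changes average profit by at most $1$. If $T\ge1000\,T_0$, the two GTEs differ by at least

$$
\frac{0.999}{320}-0.001>\frac1{500}.
$$

*Step 4: Censoring.* An experiment orders at most $g$ units in period 1, before it sees any demand. At most $4g/3$ of the $2g$ items in $A_0\cup A_1$ can therefore have stock of at least $3/4$ in period 2. Some item thus has less than $3/4$ with probability at least $1/3$.

Alter that item, and let $w$ be the index of its group. On this event it sells out under both arrays, so the entire experimental record is the same. Inequality (7), with $p=1/3$ and a GTE difference above $1/500$, completes the proof. ∎
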